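# FROM SQUARE TO CUBE: THE OPTIMAL RATE FOR LEARNING LOWER-LEVEL RESPONSES ALONG A BI-LEVEL TRAJECTORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Predictive response tracking trains a model of the lower-level solution on gradients observed along the upper-level trajectory. We determine how much this feedback can be worth. Let the upper variable follow an arbitrary path in $\mathbb R^d$ with steps of length at most $\delta$, and allow $K$ gradient queries at each iterate. Warm starting leaves a lower-level gap of order $\delta^2$. For Polyak–Łojasiewicz lower levels with condition number $\kappa$ and $\rho$-Lipschitz second derivatives, we give an online secant predictor whose long-run average gap is $O(d\rho\kappa^{7/2}(\delta/K)^3)$, for $2\le K\le\sqrt\kappa$ and small $\delta$. It needs neither unique minimizers nor a smooth path. No deterministic tracker does better by more than an absolute constant once $d\ge2\log_2\kappa+16$. The exponent three is optimal for every $d\ge2$ and every fixed budget, even when derivatives of all orders from the second on are bounded. Arbitrarily small probes away from the trajectory raise it to four.

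## 1 INTRODUCTION

Bi-Level Optimization (BLO) concerns problems of the form

$$\min_{x\in\mathbb R^d,\,y\in\mathbb R^{d_y}}F(x,y)\qquad\text{s.t.}\qquad y\in\mathcal S(x):=\arg\min_z f(x,z).$$

With $v(x):=\min_zf(x,z)$, value-function methods descend on the penalty $P_\lambda=F+\lambda(f-v)$. Each step needs a response $\xi_t$ with a small gap $\Delta_t:=f(x_t,\xi_t)-v(x_t)$, and $\sum_t\Delta_t$ controls the accumulated error of the outer gradients.

SUPRO (Anonymous, 2027) obtains $\xi_t$ from a predictor that is trained online on the corrections made along the trajectory. Its bound on $\sum_t\Delta_t$ improves when the predictions are accurate, but its authors note that they do not prove this accuracy. The trajectory is an unusual training set, because the predictor does not choose it. It may turn abruptly, or avoid a direction for so long that everything learned about that direction becomes stale. We therefore ask: *what is the smallest tracking error that any predictor can guarantee from feedback at the upper iterates alone?*

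Our contributions are as follows:

- We construct a single-loop, first-order tracker with average gap of order $\delta^3$ along every path. It covers nonconvex lower levels with nonunique solutions, and its bound does not depend on $d_y$.
- We prove a lower bound for all deterministic trackers. For $d\ge2\log_2\kappa+16$ it matches in $\delta,d,\kappa,\rho,K$ and the horizon simultaneously.
- We locate the obstruction. More smoothness, a larger fixed budget and replay of old iterates all leave the exponent at three, whereas off-trajectory probes give four.
- We deduce that a tracker with two gradients per iteration recovers the leading term of the exact-response stationarity bound for $P_\lambda$.

## 2 Related Works

**Tracking Time-Varying Minimizers.** Madden et al. (2021) determine the optimal first-order tracking error for strongly convex sequences under a bound on the drift alone. It is linear in the drift, which corresponds to a gap of order $\delta^2$. Predictors built from second derivatives reach order $\delta^4$ under strong convexity (Simonetto et al., 2016), and such corrections also appear in BLO (Chen et al., 2022). Extrapolation reaches arbitrary order without Hessians when the target is smooth in time, while its guarantee for general Polyak–Łojasiewicz (PL) functions is a gap of order two (Kamijima et al., 2025). We assume no smoothness in time and have no access to mixed second derivatives. We know of no earlier $o(\delta^2)$ guarantee in this setting, and of no cubic lower bound.

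**Learning Sensitivities.** Our learning rule is a damped secant update (Broyden, 1965). Its potential argument comes from online regression against a moving comparator (Herbster & Warmuth, 2001; Zinkevich, 2003). Jiang et al. (2023) analyze quasi-Newton updates through online learning. Other methods choose their training points, by perturbing the upper variable (Jiang & Bolognani, 2026) or by storing offline solutions (Pan et al., 2026).

**Oracle Lower Bounds.** We use a resisting oracle and quadratic chains (Nemirovsky & Yudin, 1983; Nesterov, 2004), with a weakened first link similar to that of Li et al. (2021). The new ingredient is a single smooth function, together with a path, that keeps exposing chains the tracker has had no opportunity to learn.

## 3 The Proposed Method

### 3.1 Tracking from Trajectory Feedback

The path satisfies $\|x_{t+1}-x_t\|\le\delta$. In round $t=0,\dots,T-1$, a *tracker* sees $x_t$ and queries $(f,\nabla f)(x_t,z)$ at up to $K$ adaptively chosen points $z$. It then outputs $\xi_t$. It is deterministic, knows $\delta$ and the constants of Assumption 4.1, and has unlimited memory and computation. It starts from a point $z_0$ with $\|\nabla_zf(x_0,z_0)\|\le L\delta$. Neural predictors with a fixed initialization are trackers in this sense.

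Let $\mathcal R_T$ be the infimum over trackers of the supremum of $\sum_{t<T}\Delta_t$ over dimensions $d_y$, functions, paths and starting points.

### 3.2 Prediction and Correction

Write $H=\nabla^2_{zz}f$ and $B=\nabla^2_{zx}f$. A step $s$ in $x$ moves the response by about $-H^+Bs$, where $H^+$ is the pseudoinverse. The tracker can apply $H$ to any vector, but it sees $Bs$ only for directions $s$ that the path takes. We therefore keep a learned estimate $A$ of $B$ and a computed estimate $W$ of $-H^+A$.

Products with $H$ are replaced by gradient differences at the current output:

$$\mathsf H(u):=\frac{\|u\|}{\delta}\Big[\nabla_zf\Big(x_t,\xi_t+\frac{\delta u}{\|u\|}\Big)-\nabla_zf(x_t,\xi_t)\Big],\qquad\mathsf H(0):=0.$$

Let $q$ be the Chebyshev polynomial of $[\mu,L]$ of degree $m=\lceil2\sqrt\kappa\rceil$, scaled so that $q(0)=1$. Then $|q|\le2e^{-4}$ on $[\mu,L]$. The polynomials $\psi:=(1-q)^2$ and $p(\sigma):=\psi(\sigma)/\sigma$ satisfy

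$$p(0)=\psi(0)=0,\qquad|1-\psi|\le\tfrac14\ \text{ on }[\mu,L].\tag{1}$$

Let $\mathsf P(u)$ be the evaluation of $p(H)u$ by the three-term recurrence in the Chebyshev basis of $[0,L]$, with $\mathsf H$ used for each of the $2m-1$ products.

Rounds are grouped into blocks of length $n:=1+\lceil6m/(K-1)\rceil$, and $h:=n\delta$. Block $k$ has a reference point $\bar x_k:=x_{kn}$, an anchor $z_k$, and $g_k:=\nabla_zf(\bar x_k,z_k)$. Its outputs and the next anchor are

$$\xi_t:=z_k+W_k(x_t-\bar x_k)\quad(kn\le t<kn+n),\qquad z_{k+1}:=z_k+W_k(\bar x_{k+1}-\bar x_k)-\mathsf P(g_k).\tag{2}$$

### 3.3 Online Adaptation

For $kn<t\le kn+n$, block $k$ observes the pair

$$s=x_t-\bar x_k,\qquad r=\nabla_zf(x_t,z_k+W_ks)-g_k.\tag{3}$$

It retains a pair $(s_k,r_k)$ with the largest $\|r\|$, which the next block uses for learning. Let $\iota_k$ cycle through the coordinate vectors of $\mathbb R^d$. Block $k$ computes

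$$u_k:=\mathsf P\big(r_{k-1}-(A_k-A_{k-1})s_{k-1}\big),\qquad b_k:=\mathsf H(u_k),\qquad w_k:=\mathsf P\big(\mathsf H(W_k\iota_k)+A_k\iota_k\big),$$

and sets

$$A_{k+1}:=\theta_k\Big(A_k+\frac{b_ks_{k-1}^\top}{h^2}\Big),\qquad W_{k+1}:=(1-\eta)\,\theta_k\Big(W_k-\frac{u_ks_{k-1}^\top}{h^2}-w_k\iota_k^\top\Big).\tag{4}$$

Here $\theta_k$ is the largest number in $(0,1]$ for which $\|A_{k+1}\|_F\le L\sqrt d$. We take $A_0=W_0=0$, and quantities with index $-1$ are zero.

The two secant terms change $A$ and $W$ consistently, even though $\mathsf P$ is a crude solver. The term $w_k$ compensates for changes in $H$, so only changes in $B$ have to be learned. The weight decay $\eta$ stops $W$ from growing along the solution set. Algorithm 1 in Appendix A.1 gives the query schedule.

## 4 Non-asymptotic Theory of Learned Response Tracking

**Assumption 4.1** (Lower-level geometry)**.** The function $f$ is $C^2$ on $\mathbb R^d\times\mathbb R^{d_y}$, each $\mathcal S(x)$ is nonempty, and

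$$\tfrac12\|\nabla_zf(x,z)\|^2\ge\mu\,[f(x,z)-v(x)].$$

The matrices $H$ and $B$ have operator norm at most $L$ and are $\rho$-Lipschitz in $(x,z)$. We write $\kappa:=L/\mu$ and take $\kappa\ge8$.

This adds Lipschitz second derivatives to the PL setting of SUPRO. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 4.2** (Cubic tracking)**.** *Let $2\le K\le\sqrt\kappa$ and $\rho\delta/L\le(d\kappa)^{-C}$. There is a decay $\eta$, depending only on $d,\kappa$ and $\rho\delta/L$, such that under Assumption 4.1 Algorithm 1 satisfies, along every path and for every $T$,*

$$\sum_{t<T}\Delta_t\le C\,\frac{d\,\kappa^{5/2}}{K^3}\,\delta^2\,(L+\kappa\rho\,T\delta).$$

The first term is the cost of learning $B$ once. That cost recurs whenever the path has covered a distance $\mu/\rho$, which is enough for $B$ to change completely. Both costs are unavoidable.

**Theorem 4.3** (Limits of trajectory feedback)**.** *Let $K\ge1$, $\tau:=\max\{1,\sqrt\kappa/K\}$, $T\ge3d\tau$ and $\rho\delta/L\le1/(d\kappa^{3/2})$.*

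*(a) If $d\ge2$, then*

$$\mathcal R_T\ge c\,e^{-12K/\sqrt\kappa}\,d\,\kappa\,\tau^3\,\delta^2\,(L+\rho\,T\delta).$$

*This remains true if queries may also be made at past upper iterates.*

*(b) If $d\ge2\log_2\kappa+16$, the bound on $\mathcal R_T$ holds with $\kappa\rho T\delta$ in place of $\rho T\delta$.*

*The hard functions are $\mu$-strongly convex in $z$ at every visited $x$. They are $C^\infty$, with $\|\nabla^jf\|\le C_jL(\rho/L)^{j-2}$ for all $j\ge2$, where $C_j$ depends only on $j$.*

**Corollary 4.4** (Minimax rate)**.** *Under the conditions of Theorems 4.2 and 4.3(b), up to absolute constants,*

$$\frac{\mathcal R_T}{T}\ \asymp\ d\,\rho\,\kappa^{7/2}\Big(\frac\delta K\Big)^3+\frac{d\,L\,\kappa^{5/2}\delta^2}{K^3\,T}.$$

The gain from learning exists only on average. The proof of Theorem 4.3 produces recurring rounds with gap of order $\delta^2$, so learning cannot improve the order of the peak error. The next result shows that both limitations come from where the queries are made.

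**Proposition 4.5** (Off-trajectory probes)**.** *In the setting of Theorem 4.2, fix any $0<\epsilon\le\delta$ and allow one query per block at $x_t+\epsilon\iota_k$. Then a variant of Algorithm 1 has $\limsup_t\Delta_t\le(d\kappa)^C\rho^2\delta^4/L$ along every path.*

**Consequence for the outer iteration.** Theorem 4.2 holds path by path, so the path may depend on the responses. Let $\widetilde g_t$ be $\nabla P_\lambda(x_t,y_t)$ with $\nabla v(x_t)$ replaced by $\nabla_xf(x_t,\xi_t)$.

**Corollary 4.6** (Penalty stationarity)**.** *Suppose Assumption 4.1 holds, $P_\lambda$ is $L_P$-smooth, and $P_\lambda(x_0,y_0)-\inf P_\lambda\le P_0$. Take steps of length $\delta=\sqrt{2P_0/(L_PT)}$ along $-\widetilde g_t$, with responses from Algorithm 1 and $K=2$. Then, as $T\to\infty$ with the problem constants fixed,*

$$\frac1T\sum_{t<T}\|\nabla P_\lambda(x_t,y_t)\|\le\sqrt{\frac{2L_PP_0}{T}}+O(T^{-3/4}).$$

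The first term is the standard bound for the same iteration with exact responses. SUPRO's comparison with a reactive candidate can also be retained. It costs two more queries per round and can only lower $\Delta_t$, provided the internal state of Algorithm 1 is left unchanged.

## 5 Conclusion

Feedback along the trajectory improves the average response gap by exactly one order in the step length. For $d\ge2\log_2\kappa+16$ and $2\le K\le\sqrt\kappa$, we determined the minimax error up to absolute constants. The results are theoretical. They need steps that are polynomially small in $d\kappa$, and the tracker stores two $d_y\times d$ matrices. The lower bounds concern deterministic trackers, worst-case paths and large $d_y$. For smaller $d\ge2$, our bounds differ by a factor of at most $O(\kappa)$.

## A APPENDIX

### A.1 Algorithm

**Algorithm 1** Secant response tracking. For $k=0,1,\dots$:

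1. In round $kn$, output $z_k$ and query $g_k$. If $k\ge1$, use a second query for the last pair (3) of block $k-1$.
2. In each of the next $n-1$ rounds, output $\xi_t$ from (2) and query its gradient. Spend the other $K-1$ queries on calls to $\mathsf H$.
3. With these calls, compute $\mathsf P(g_k)$, $u_k$, $b_k$ and $w_k$. This takes $3(2m-1)+2\le(n-1)(K-1)$ calls.
4. Apply (4), and form $z_{k+1}$ by (2) when $\bar x_{k+1}$ arrives.

### A.2 Proofs of the Upper Bounds

Replacing $f$ by $\rho^2L^{-3}f(Lx/\rho,Lz/\rho)$ replaces $\delta$ by $\rho\delta/L$. In the proofs of Theorem 4.2, Proposition 4.5 and Theorem 4.3 we therefore take $L=\rho=1$ and $\mu=1/\kappa$.

In this subsection, $O(\cdot)$ hides factors bounded by a fixed power of $d\kappa$. They never depend on $d_y$, $k$, $T$ or $\delta$. "Small $\delta$" means $\delta\le(d\kappa)^{-C}$. We use the PL error bound (Karimi et al., 2016)

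$$\operatorname{dist}(z,\mathcal S(x))\le\kappa\|\nabla_zf(x,z)\|.\tag{5}$$

**Local geometry.** The following facts are standard; see Rebjock & Boumal (2024) and Wedin (1973).

**Lemma A.1.** *At $(x,z^\star)$ with $z^\star\in\mathcal S(x)$, the spectrum of $H$ lies in $\{0\}\cup[\mu,1]$, and $\Pi B=B$ for $\Pi:=HH^+$. The Hessians at any two such points satisfy $\|H'^+-H^+\|\le3\kappa^2\|H'-H\|$.*

*Proof.* We have $H\succeq0$. Expanding the PL inequality along an eigenvector with eigenvalue $\sigma$ gives $\sigma^2\ge\mu\sigma$.

For a unit vector $s$, (5) provides $z_\epsilon\in\mathcal S(x+\epsilon s)$ within $\kappa\epsilon$ of $z^\star$. Hence $0=H(z_\epsilon-z^\star)+\epsilon Bs+O(\epsilon^2)$. Applying $I-\Pi$ and letting $\epsilon\to0$ gives $(I-\Pi)Bs=0$.

For the last claim, put $X=H'-H$ and use the identity

$$H'^+-H^+=-H'^+XH^++(H'^+)^2X(I-\Pi)+(I-\Pi')X(H^+)^2.\qquad\square$$

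Let $z_k^\star$ be a point of $\mathcal S(\bar x_k)$ nearest to $z_k$, and evaluate $H_k,B_k,\Pi_k$ at $(\bar x_k,z_k^\star)$. The learning error and the solving error are

$$E_k:=B_k-A_k,\qquad D_k:=W_k+H_k^+A_k.$$

By Lemma A.1,

$$H_kW_k+B_k=\Pi_kE_k+H_kD_k.\tag{6}$$

**The solving error.**

**Lemma A.2.** *For a suitable $\eta=O(\delta)$ and small $\delta$, every $k$ satisfies*

$$\|g_k\|\le5\sqrt d\,h,\qquad\|D_k\|_F\le1,\tag{7}$$

*and $\Pi_kD_k=O(\delta)$. The matrices $H_k,B_k,H_k^+,\Pi_k$ change by $O(\delta)$ per block. Moreover, in block $k$,*

$$\mathsf H(u)=H_ku+O(\delta\|u\|),\qquad\mathsf P(u)=p(H_k)u+O(\delta\|u\|),\tag{8}$$

$$r=(H_kW_k+B_k)s+O(\delta^2)\quad\text{for each pair in (3)},\tag{9}$$

$$\|g_{k+1}\|\le\tfrac14\|g_k\|+\|r_k\|+O(\delta^2).\tag{10}$$

*Proof.* Condition (7) holds at $k=0$, where $D_0=0$. Assume it holds up to $k$. Then $W_k=O(1)$, and $z_k-z_k^\star=O(\delta)$ by (5). At points within $O(\delta)$ of $(\bar x_k,z_k^\star)$,

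$$\nabla_zf(x,z)=H_k(z-z_k^\star)+B_k(x-\bar x_k)+O(\delta^2).\tag{11}$$

This gives (9) and the first part of (8).

Since $|q|\le1$ on $[0,1]$, Markov's inequality gives $|p|\le4m^2$ there. The Chebyshev coefficients of $p$ are thus at most $8m^2$. An error made in one step of the recurrence is propagated by a Chebyshev polynomial of the second kind, of norm at most $2m$. Induction along the recurrence gives the second part of (8).

By (11), $g_k=\Pi_kg_k+O(\delta^2)$. Also $g_{k+1}=(I-\psi(H_k))g_k+r+O(\delta^2)$, where $r$ is the last residual of the block. With (1), this proves (10). By (6), $\|H_kW_k+B_k\|\le3\sqrt d$, so

$$\|g_{k+1}\|\le(\tfrac54+3)\sqrt d\,h+O(\delta^2)\le5\sqrt d\,h.$$

It follows that $z_{k+1}^\star-z_k^\star=O(\delta)$. Assumption 4.1 and Lemma A.1 then bound the changes of the four matrices.

It remains to control $D_{k+1}$. Since $p(0)=0$, we have $H_k^+\psi(H_k)=p(H_k)$. The argument of $\mathsf P$ in $u_k$ is $O(\delta)$, so (8) yields

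$$H_k^+b_k=u_k+O(\delta^2),\qquad w_k=\psi(H_k)D_k\iota_k+O(\delta).$$

The secant terms in (4) therefore cancel up to $O(\delta)$, leaving

$$D_{k+1}=(1-\eta)\theta_k\big(D_k-\psi(H_k)D_k\iota_k\iota_k^\top\big)+\eta H_{k+1}^+A_{k+1}+O(\delta).\tag{12}$$

No constant so far depends on $\eta\in[0,1]$. Applying $I-\Pi_{k+1}$ gives, for some $\Lambda=O(1)$,

$$\|(I-\Pi_{k+1})D_{k+1}\|_F\le(1-\eta)\|(I-\Pi_k)D_k\|_F+\Lambda\delta.$$

Choose $\eta=2\Lambda\delta$. This component then stays at most $1/2$.

Now apply $\Pi_{k+1}$ to (12). The norm of each column of $\Pi D$ grows by at most $O(\delta)$ per block, and by (1) it is contracted by a factor $1/4$ once in every $d$ blocks. It starts at zero, so it stays $O(\delta)$. For small $\delta$ this proves (7) at $k+1$. $\square$

**The learning error.** Put $a_k:=\Pi_kE_ks_{k-1}$, which is $O(\delta)$.

**Lemma A.3.** *For every $k$,*

$$\|r_k\|\le\|a_{k+1}\|+\tfrac54\|a_k\|+O(\delta^2),\tag{13}$$

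$$h^2\|B_k-A_{k+1}\|_F^2\le h^2\|E_k\|_F^2-\tfrac12\|a_k\|^2+O(\delta^4),\tag{14}$$

$$\|E_{k+1}\|_F^2\le\|B_k-A_{k+1}\|_F^2+8d\kappa h+O(\|g_k\|+\|r_k\|+\delta^2).\tag{15}$$

*Proof.* Equations (6) and (9) and the bound $\Pi_kD_k=O(\delta)$ give $r_k=\Pi_kE_ks_k+O(\delta^2)$. Since $\Pi_k$ and $B_k$ change by $O(\delta)$,

$$r_k=a_{k+1}+\Pi_{k+1}(A_{k+1}-A_k)s_k+O(\delta^2).\tag{16}$$

Use (16) at index $k-1$, together with $p(H_k)=p(H_k)\Pi_k$ and (8). This gives $u_k=p(H_k)a_k+O(\delta^2)$, which is trivial for $k=0$. As $b_k=H_ku_k+O(\delta\|u_k\|)$,

$$\Pi_kb_k=\psi(H_k)a_k+O(\delta^2),\qquad(I-\Pi_k)b_k=O(\delta\|a_k\|+\delta^3).\tag{17}$$

The factor $\theta_k$ in (4) is the projection onto the Frobenius ball of radius $\sqrt d$. That ball contains $A_k$, so $\|A_{k+1}-A_k\|_F\le\|b_k\|/h$. Now (16) and (17) give (13).

The ball also contains $B_k$, and $\|s_{k-1}\|\le h$. Hence

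$$\begin{aligned}h^2\big(\|E_k\|_F^2-\|B_k-A_{k+1}\|_F^2\big)&\ge2\langle E_ks_{k-1},b_k\rangle-\|b_k\|^2\\&\ge\|a_k\|^2-\|a_k-\Pi_kb_k\|^2-O(\delta^2\|a_k\|+\delta^4)\\&\ge\tfrac{15}{16}\|a_k\|^2-O(\delta^2\|a_k\|+\delta^4).\end{aligned}$$

The second line uses $E_ks_{k-1}=O(\delta)$ and the second part of (17). The third uses (1) and the first part. Young's inequality gives (14).

For (15), let $s=\bar x_{k+1}-\bar x_k$ and write

$$W_ks=(I-\Pi_k)D_ks+H_k^+(H_kW_k+B_k)s-H_k^+B_ks.$$

By (7) and (9), its norm is at most $(1+\kappa)h+O(\|r_k\|+\delta^2)$. With (2), (5) and (10), this gives

$$\|B_{k+1}-B_k\|\le h+\|z_{k+1}^\star-z_k^\star\|\le2\kappa h+O(\|g_k\|+\|r_k\|+\delta^2).$$

Both matrices in (15) have Frobenius norm at most $2\sqrt d$. Their squared norms therefore differ by at most $4d\|B_{k+1}-B_k\|$. $\square$

*Proof of Theorem 4.2.* Extend the path constantly beyond its last point. Put $J=\lceil T/n\rceil$ and $Z=\sum_{k<J}(\|g_k\|^2+\|r_k\|^2)$. By (10), (13) and $\|g_0\|\le h$,

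$$Z\le Ch^2+C\sum_{k\le J}\|a_k\|^2+O(J\delta^4).$$

Sum (14) over $k\le J$ and use (15) for $k<J$. Since $\|E_0\|_F^2\le d$, Cauchy–Schwarz gives

$$\tfrac12\sum_{k\le J}\|a_k\|^2\le dh^2+8Jd\kappa h^3+O(\delta^2\sqrt{JZ}+J\delta^4).$$

Young's inequality now yields $Z\le Cdh^2(1+J\kappa h)+O(J\delta^4)$. For small $\delta$ the remainder is at most $Jh^3$, and $J\kappa h\le1+\kappa T\delta$.

In block $k$ we have $\|\nabla_zf(x_t,\xi_t)\|\le\|g_k\|+\|r_k\|$. The PL inequality therefore gives

$$\sum_{t<T}\Delta_t\le\kappa nZ\le Cd\kappa n^3\delta^2(1+\kappa T\delta).$$

Finally, $n\le C\sqrt\kappa/K$. $\square$

*Proof of Proposition 4.5.* Set $u_k=0$ and $\theta_k=1$. In $w_k$, replace $A_k\iota_k$ by

$$\epsilon^{-1}[\nabla_zf(x_t+\epsilon\iota_k,\xi_t)-\nabla_zf(x_t,\xi_t)]=B_k\iota_k+O(\delta).$$

Repeat the induction of Lemma A.2 with $A_k:=B_k$, so that $E_k=0$. In place of (7), use the bounds $\|g_k\|\le2\sqrt d(\kappa+1)h$ and $\|(I-\Pi_k)D_k\|_F\le1/2$, and the bound $\kappa+1$ on each column of $\Pi_kD_k$. These hold initially because $D_0=H_0^+B_0$.

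Equations (8)–(12) are unchanged. By (12), the columns of $\Pi_kD_k$ have norm at most $\kappa4^{-\lfloor k/d\rfloor}+O(\delta)$, and the induction closes as before. Equations (6), (9) and (10) then give $\limsup_k(\|r_k\|+\|g_k\|)=O(\delta^2)$. The PL inequality finishes the proof. $\square$

*Proof of Corollary 4.6.* For $z^\star\in\mathcal S(x)$, the PL inequality gives $0\le f(x+s,z^\star)-v(x+s)\le L^2\|s\|^2/(2\mu)$. Thus $\nabla v(x)=\nabla_xf(x,z^\star)$, as in Anonymous (2027, Lemma A.4).

The error bound and smoothness give $\operatorname{dist}(\xi_t,\mathcal S(x_t))\le\sqrt{2L\Delta_t}/\mu$. Hence $e_t:=\|\widetilde g_t-\nabla P_\lambda(x_t,y_t)\|\le\lambda\kappa\sqrt{2L\Delta_t}$. Each step decreases $P_\lambda$ by at least

$$\delta\|\nabla P_\lambda(x_t,y_t)\|-2\delta e_t-L_P\delta^2/2,$$

where we stay in place if $\widetilde g_t=0$. Sum over $t$ and divide by $T\delta$. Theorem 4.2 gives $T^{-1}\sum_t\Delta_t=O(T^{-3/2})$, so $T^{-1}\sum_te_t=O(T^{-3/4})$. $\square$

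### A.3 Proof of the Lower Bound

The path will alternate between short excursions in test directions and long journeys orthogonal to them. Each journey ends where the test directions act on a new set of hard quadratics. In this subsection, set $n:=\lfloor\tau\rfloor$ and $M:=nK+\lceil\sqrt\kappa\rceil$. The hypothesis on $\delta$ gives $dn\delta\le\mu$.

**A hard quadratic.** With $\gamma:=\kappa^{-1/4}$, define a tridiagonal matrix $N$, indexed by $0,\dots,M$, by

$$\alpha^\top N\alpha=\frac1{16}\Big[(\gamma\alpha_0-\alpha_1)^2+\sum_{l=1}^{M-1}(\alpha_l-\alpha_{l+1})^2\Big].$$

Then $0\preceq N\preceq I/4$.

**Lemma A.4.** *The solution of $(2\mu I+N)\alpha=(1,0,\dots,0)^\top$ satisfies $\sum_{l\ge nK}\alpha_l^2\ge c\,e^{-12K/\sqrt\kappa}\kappa^2$.*

*Proof.* Define $\vartheta>0$ by $2(\cosh\vartheta-1)=32\mu$, so that $\vartheta\le6/\sqrt\kappa$. The equations with index $l\ge1$ give

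$$\alpha_l=\gamma\alpha_0\,\frac{\cosh(\vartheta(M+\frac12-l))}{\cosh(\vartheta(M+\frac12))}.$$

The ratio lies in $[e^{-\vartheta l},1]$. The remaining equation is $2\mu\alpha_0+\gamma(\gamma\alpha_0-\alpha_1)/16=1$, so $\alpha_0\ge(2\mu+\gamma^2\vartheta/16)^{-1}\ge\kappa/3$.

Since $\vartheta M\le18+6K/\sqrt\kappa$, each $\alpha_l$ with $l\ge1$ is at least $\frac13\kappa^{3/4}e^{-18-6K/\sqrt\kappa}$. The sum has at least $\sqrt\kappa$ terms. $\square$

**The function.** Split $x=(x_\parallel,x_\perp)$ into $\lceil d/2\rceil$ travel coordinates and $\lfloor d/2\rfloor$ test coordinates. Let $z=(\zeta,\omega)$, where $\zeta\in\mathbb R^d$ is split in the same way. We use a position variable $\pi$ and a 1-separated set of centers, arranged in layers $j=0,\dots,T$.

- For (a), let $\pi=x_\parallel$. Layer $j$ is the single point $(j,0,\dots,0)$.
- For (b), let $\pi=\zeta_\parallel$. Layer $j$ is $\{j\}\times\Omega$, where $\Omega$ is a maximal 1-separated subset of the ball of radius 2 in $\mathbb R^{\lceil d/2\rceil-1}$. Comparing volumes gives $|\Omega|\ge2^{d/2-1}\ge2d\sqrt\kappa$.

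The *cell* of a center $o$ is the open ball of radius $1/2$ around it. Cells are disjoint. To each center $o$ and test coordinate $i$, attach a *chain* $\Phi_{o,i}=(\phi_{o,i,0},\dots,\phi_{o,i,M})$ of vectors in the $\omega$-space. All these vectors are orthonormal, and they will be chosen later.

Fix a smooth $\chi$ that equals 1 on $(-\infty,1]$ and 0 on $[3,\infty)$. Define

$$f_0=\mu\|\zeta\|^2-\tfrac12\langle x,\zeta\rangle+\mu\|\omega\|^2+\tfrac12\sum_{o,i}\omega^\top\Phi_{o,i}N\Phi_{o,i}^\top\omega,$$

$$R=\chi\big(\|x_\perp\|^2+\|\zeta_\perp\|^2+\|\omega\|^2\big)\sum_o\chi\big(16\|\pi-o\|^2\big)\sum_i(x_\perp)_i\langle\phi_{o,i,0},\omega\rangle.$$

At most one center contributes near any point. The innermost sum is a bilinear form of norm one whose arguments are bounded on the support of $R$. Hence $\|\nabla^jR\|\le C_j$ for all $j$, with constants independent of all dimensions. For the same reason, $|R|$, $\|\nabla_zR\|$ and $\|\nabla_z^2R\|$ are at most $\bar C\|x_\perp\|$, for an absolute constant $\bar C\ge\max\{1,C_2,C_3\}$. Set

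$$f:=f_0-\varepsilon R,\qquad\varepsilon:=1/(32\bar C).$$

**Lemma A.5.** *The function $f$ satisfies Assumption 4.1 and the derivative bounds of Theorem 4.3. It is $\mu$-strongly convex in $z$ when $\|x_\perp\|\le16\mu$.*

*Proof.* The quadratic $f_0$ has $2\mu I\preceq\nabla^2_{zz}f_0\preceq I/2$ and $\|\nabla^2_{zx}f_0\|=1/2$. The derivative bounds and the strong convexity claim follow from the bounds on $R$.

It remains to check the PL inequality when $\|x_\perp\|>16\mu$. Put $G_0=f_0-\min_zf_0$. On the support of $R$ we have $\|\zeta_\perp\|\le2$, so

$$\|\nabla_{\zeta_\perp}f_0\|\ge\tfrac12\|x_\perp\|-4\mu\ge\tfrac14\|x_\perp\|,\qquad G_0\ge\frac{\|\nabla_{\zeta_\perp}f_0\|^2}{4\mu}\ge\tfrac14\|x_\perp\|.$$

Thus $\varepsilon\|\nabla_zR\|\le\|\nabla_zf_0\|/8$ and $\varepsilon|R|\le G_0/8$ for all $z$. In particular $f$ and $f_0$ attain the same minimum, and

$$\tfrac12\|\nabla_zf\|^2\ge\tfrac{49}{64}\cdot2\mu G_0\ge\tfrac98\mu G_0\ge\mu(f-v).\qquad\square$$

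**The resisting oracle.** Give the $\omega$-space $(K+1)T$ more dimensions than there are chain vectors. We reveal each chain in order. Every vector, when revealed, is chosen orthogonal to the vectors revealed before it and to the $\omega$-parts of all queries and outputs so far, including the current query.

A query *opens* chain $(o,i)$ if its $\pi$ lies in the cell of $o$ and $(x_\perp)_i\ne0$. Chains stay open. At each query we reveal one more vector of every open chain that still has an unrevealed vector.

The queried $\omega$ is orthogonal to all previously unrevealed vectors, and $N$ is tridiagonal. The formulas for $f_0$ and $R$ then show that $f$ and its full gradient at the query are determined by the revealed vectors. After round $T-1$ we choose the remaining vectors by the same rule. All answers agree with the resulting $f$, so the deterministic tracker behaves identically on it.

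**The path.** Phase $j$ is based at a center $o_j$ of layer $j$. Its base point has $x_\perp=0$, with $x_\parallel=o_j$ in case (a) and $x_\parallel=4\mu o_j$ in case (b). We start at the base point of phase 0, with its exact minimizer $z_0=(\kappa x_0/4,0)$.

For each test coordinate in turn, the path takes $n$ steps of length $\delta$ along that coordinate and $n$ steps back. It then travels straight to the next base point, keeping $x_\perp=0$. Consecutive base points are within distance 1 in case (a) and $20\mu$ in case (b). Since $dn\delta\le\mu$, a phase lasts at most $2/\delta$ and $23\mu/\delta$ rounds, respectively.

Let $J$ count the phases whose excursions end within the horizon. Since $T\ge3d\tau$, we have $J\ge1$, and therefore

$$J\ge c(1+T\delta)\ \text{ in case (a)},\qquad J\ge c(1+\kappa T\delta)\ \text{ in case (b)}.\tag{18}$$

Call phase $j$ *fresh* if no chain at $o_j$ is open when its excursions begin. In case (a) every phase is fresh, even with queries at past iterates, because every earlier iterate in that cell had $x_\perp=0$.

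In case (b) the tracker may open future cells by querying distant values of $\zeta$. It can do so only during excursions, which allow at most $dnK\le d\sqrt\kappa$ queries per phase, and each query touches at most one cell. Just before each journey, choose as the next center one with no open chain, if the layer has one. Exhausting a layer takes at least $|\Omega|\ge2d\sqrt\kappa$ queries. Hence at least $J/2$ of the $J$ phases are fresh.

*Proof of Theorem 4.3.* Consider outward step $s\in\{1,\dots,n\}$ along coordinate $i$ in a fresh phase with center $o$. Earlier excursions of this phase had $(x_\perp)_i=0$, so chain $(o,i)$ was closed before this excursion. At most $nK$ of its vectors have been revealed. The output is thus orthogonal to $\phi_{o,i,l}$ for all $l\ge nK$.

With $\alpha$ from Lemma A.4, put $z^\star=(\kappa x_t/4,\ \varepsilon s\delta\,\Phi_{o,i}\alpha)$. At this point $\pi=o$. Since $n\delta\le\mu\le1/8$ and $\|\alpha\|\le\kappa/2$,

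$$\|x_\perp\|^2+\|\zeta_\perp\|^2+\|\omega\|^2\le\tfrac1{64}+\tfrac1{16}+\tfrac14<1.$$

Both cutoffs therefore equal one near $z^\star$, and $\nabla_zf(x_t,z^\star)=0$. Strong convexity and Lemma A.4 give

$$\Delta_t\ge\frac\mu2\|\xi_t-z^\star\|^2\ge\frac\mu2(\varepsilon s\delta)^2\sum_{l\ge nK}\alpha_l^2\ge c\,e^{-12K/\sqrt\kappa}\kappa s^2\delta^2.$$

Summing over $s\le n$ and the $\lfloor d/2\rfloor$ test coordinates shows that each fresh phase costs at least $c\,e^{-12K/\sqrt\kappa}d\kappa\tau^3\delta^2$. Multiplying by $J/2$ and using (18) proves both parts. $\square$
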